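\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\mH}{\mathbf{H}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vlambda}{\boldsymbol{\lambda}}
\newcommand{\vomega}{\boldsymbol{\omega}}
\newcommand{\vgamma}{\boldsymbol{\gamma}}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PGq}{\operatorname{PG}(2,q)}
\newcommand{\codePGq}{\set{C}_{\PGq}}
\newcommand{\defeq}{\triangleq}

\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Example}[Definition]{Example}
\theoremstyle{plain}
\newtheorem{Lemma}[Definition]{Lemma}
\newtheorem{Theorem}[Definition]{Theorem}
\newtheorem{Corollary}[Definition]{Corollary}
\newtheorem{Conjecture}[Definition]{Conjecture}
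\newenvironment{Proof}{\noindent\emph{Proof:}}{\hfill$\square$\par\medskip}
\newcommand{\edef@inition}{}
\newcommand{\eend}{\hfill$\square$}

\begin{document}

\title{On Complete Decoding of Codes\\ from Projective Planes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Vontobel and Smarandache proposed the complete decoding problem for the binary
codes from the planes $\PGq$, $q=2^s$: find an optimal or near-optimal codeword
when the log-likelihood ratios are independent centered Gaussians. We
determine, as $q\to\infty$, the excess cost of the optimal codeword over the
hard decision. It meets the rate-distortion bound, so that to first order no
code of the same length and size does better. With high probability, Gaussian
elimination comes within a factor $1.72$ of the optimal excess cost, whereas
linear programming underestimates it by a factor polynomial in $q$, for every
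parity-check matrix. The main step is a capacity theorem on the scale of the
redundancy $r\approx n^{0.79}$, where $n$ is the block length. For a class of
channels that includes the erasure and Gaussian channels of capacity
$C=1-O(r/n)$, but not the binary symmetric channel, the equivocation of these
codes is $\max\{n(1-C)-r,0\}+o(r)$.
\end{abstract}

\section{Introduction}

Let $q\defeq2^s$ and let $\mH$ be the incidence matrix of the projective plane
$\PGq$, with rows indexed by the lines and columns indexed by the set
$\set{I}$ of points. Its binary null space $\codePGq$ is the type-I PG-LDPC
code of~\cite{KLF}. The block length is $n=q^2+q+1$, the redundancy is
$r=3^s+1$, and the row space of $\mH$ has minimum weight $q+1$, see
e.g.~\cite{AK}. Thus the rate tends to one polynomially fast, with
$r/n\approx n^{-0.21}$. We write $\vh_P$ for the column belonging to the point
$P$, we put $\vh(T)\defeq\sum_{P\in T}\vh_P$, and we let $\set{M}$ be the
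$r$-dimensional space of syndromes. All limits are taken as $s\to\infty$, and
``with high probability'' (w.h.p.) means with probability tending to one.

Vontobel and Smarandache~\cite{VS} (see also~\cite{SV}) studied the minimal
pseudo-codewords of $\mH$ in order to compare linear programming (LP)
decoding~\cite{FWK} with maximum-likelihood decoding. They closed by suggesting
that LP decoding might lead to a \emph{complete} decoder, one that finds an
optimal or near-optimal codeword even when the log-likelihood vector is pure
Gaussian noise. This is the problem that we study.

\begin{Definition}
Let $\vlambda=(\lambda_P)_{P\in\set{I}}$ have independent
$\mathcal{N}(0,\sigma^2)$ components. The \emph{hard decision} $\vy$ has
$y_P=1$ if $\lambda_P<0$ and $y_P=0$ otherwise. The \emph{excess cost} of
$\vomega\in[0,1]^n$ is
\begin{align*}
 \Delta(\vomega)\defeq\langle\vomega,\vlambda\rangle-\langle\vy,\vlambda\rangle
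 =\sum_{P}|\lambda_P|\,|\omega_P-y_P|.
\end{align*}
A codeword is \emph{optimal} if it minimizes $\Delta$ over the code. We measure
excess costs in the unit $\kappa\defeq\sigma\sqrt{\pi/2}\cdot r^2/n$. \eend
\end{Definition}

The term $\langle\vy,\vlambda\rangle$ has order $\sigma n$ and does not depend
on the code, so near-optimality is meaningful only after it has been
subtracted. We prove the following.
\begin{itemize}
\item The optimal codeword of $\codePGq$ has, w.h.p., excess cost
\begin{align*}
 (c^*+o(1))\,\kappa,\qquad\text{where}\quad
 c^*\defeq\frac{3(\ln2)^2}{\pi^2}=0.146\ldots
\end{align*}
(Th.~\ref{th:main}). No binary code of the same length and size, linear or not,
has a smaller constant (Lemma~\ref{lem:lower}).
\item Solving the parity checks for the least reliable independent positions
gives, w.h.p., excess cost $(1/4+o(1))\kappa$. This is a polynomial-time
complete decoder with approximation ratio tending to $1.71\ldots$
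(Th.~\ref{th:elim}).
\item For every parity-check matrix of $\codePGq$, the LP optimum has, w.h.p.,
excess cost $O(\sqrt{s}\,(8/9)^s\kappa)$, and hence is not a codeword. This
stays true after any $q/2$ bits have been fixed (Th.~\ref{th:lp}).
\end{itemize}
The lower bound and the statement about LP decoding are elementary. The other
statements rest on Th.~\ref{th:entropy}, which says that the syndrome of the
noise has as much entropy as it possibly can, up to $o(r)$ bits. The hypothesis
is that the noise has entropy $O(r)$ and that almost all of it sits on positions
of bounded reliability. This covers the binary erasure channel (BEC) and the
additive white Gaussian noise channel (AWGNC). On these channels the equivocation
is therefore $o(r)$ all the way up to $1-C=r/n$, where $C$ is the capacity. The
theorem also holds for binary affine-invariant codes whose redundancy is $o(n)$
and exceeds every power of $\log n$. It does not cover the binary symmetric
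channel (BSC), and it makes no statement about block error probabilities.

Let us compare this with earlier work. Kudekar et al.~\cite{KKMPSU} showed that
doubly transitive codes with limiting rate in $(0,1)$ achieve capacity on the
BEC under bitwise decoding. For Reed--Muller codes, this was extended to all
symmetric channels by Reeves and Pfister~\cite{RP} and, for block decoding, by
Abbe and Sandon~\cite{AS}. When the rate tends to one, the appropriate
requirement is the much finer one that $1-C\sim r/n$. Abbe, Shpilka, and
Wigderson~\cite{ASW} met it on the BEC for Reed--Muller codes of length $2^m$
and order $m-o(\sqrt{m/\log m})$, whose redundancy is $n^{o(1)}$; see
also~\cite{SS}. For redundancy $n^{0.79}$, the general threshold bound for
symmetric events~\cite{FK} gives a window of the same order as the threshold
itself, so even on the BEC it loses a constant factor. Like~\cite{KKMPSU,RP},
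we locate the threshold by an area theorem. What is new is the proof that the
threshold is sharp. It combines the inverse theorem for the Gowers norms with a
bound on the entropy of a reversible walk on the syndromes.

Sec.~\ref{sec:bounds} contains the elementary bounds. In
Sec.~\ref{sec:structure} we show that no bounded set of positions influences
the estimate of another bit, and in Sec.~\ref{sec:entropy} we deduce the
entropy theorem. Sec.~\ref{sec:complete} returns to complete decoding, and
Sec.~\ref{sec:conclusions} lists what remains open.

\section{Bounds on the Excess Cost}
\label{sec:bounds}

Put $u_P\defeq r|\lambda_P|/\kappa$. The vector $\vy$ is uniform on
$\{0,1\}^n$ and independent of $\vu$. The density of $u_P$ on $[0,\infty)$ is
at most $r/n$, and it is $(1+o(1))r/n$ at every fixed argument. By Chebyshev's
inequality, for every bounded integrable $\varphi$,
\begin{align}
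 \frac1r\sum_P\varphi(u_P)\to\int_0^\infty\varphi(u)\,du
 \quad\text{in probability and in mean.}\label{eq:lln}
\end{align}
Let $\beta\defeq\pi^2/(6\ln2)$, let $p(u)\defeq1/(1+e^{\beta u})$, and let
$h_2$ be the binary entropy function. Then
\begin{align}
 \int_0^\infty\!\ln(1+e^{-\beta u})\,du=\frac{\ln2}{2}=\beta c^*,\quad
 \int_0^\infty\!u\,p(u)\,du=c^*,\quad
 \int_0^\infty\!h_2(p(u))\,du=1.\label{eq:integrals}
\end{align}
The first two integrals equal $\pi^2/(12\beta)$ and $\pi^2/(12\beta^2)$. The
third follows from $h_2(p(u))\ln2=\ln(1+e^{-\beta u})+\beta u\,p(u)$.

The next lemma is the usual rate-distortion bound for additive costs
(cf.~\cite{FJF}), evaluated in our setting.

\begin{Lemma}
\label{lem:lower}
For any sequence of codes $\set{C}\subseteq\{0,1\}^n$ with
$|\set{C}|=2^{n-r}$ and any fixed $c<c^*$, w.h.p.\ all $\vx\in\set{C}$ satisfy
$\Delta(\vx)>c\kappa$.
\end{Lemma}

\begin{Proof}
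Condition on $\vu$. By the union bound and the Chernoff bound, the probability
that some codeword has $\Delta(\vx)\le c\kappa$ is at most
$2^{n-r}e^{\beta cr}\prod_P\frac12(1+e^{-\beta u_P})$. By~\eqref{eq:lln}
and~\eqref{eq:integrals}, this is w.h.p.\ $\exp(\beta(c-c^*)r+o(r))$.
\end{Proof}

\begin{Theorem}
\label{th:lp}
W.h.p.\ the following holds simultaneously for all parity-check matrices of
$\codePGq$ and all ways of fixing at most $q/2$ components to values in
$\{0,1\}$. The minimum of $\Delta$ over the points of the fundamental polytope
that have the prescribed components is $O(\sqrt{s}\,(8/9)^s\kappa)$, and it is
not attained at a codeword.
\end{Theorem}

\begin{Proof}
By~\cite{FWK}, the polytope consists of the $\vomega\in[0,1]^n$ with
\begin{align*}
 \sum_{P\in V}(1-\omega_P)+\sum_{P\in R\setminus V}\omega_P\ge1
\end{align*}
for every row support $R$ and every $V\subseteq R$ of odd size. Let $q\ge4$ and
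put every free component at distance $2/q$ from $y_P$. A non-zero row has more
than $q/2$ free components, and each of them contributes at least $2/q$. So
this point is feasible. Its excess cost is at most
$\frac q2\max_P|\lambda_P|+\frac2q\sum_P|\lambda_P|$, which is w.h.p.\
$O(\sigma2^s\sqrt s)$. Since $\kappa$ has order $\sigma(9/4)^s$, the claim
follows from Lemma~\ref{lem:lower}.
\end{Proof}

In particular, a decoder that branches on code bits and prunes by LP values
must w.h.p.\ visit at least $2^{q/2}$ nodes before it can certify any
constant-factor approximation. Redundant parity checks do not change this.

\section{The Structure of Syndrome Distributions}
\label{sec:structure}

In this section and the next we use only three properties of the codes.
\begin{itemize}
\item[(A1)] The automorphism group is doubly transitive on $\set{I}$.
\item[(A2)] For fixed $k$ and large $n$, any $k$ points lie in a set
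$\set{A}\subseteq\set{I}$ with $|\set{A}|\ge n/2$ that can be identified with a
field of characteristic two in such a way that every map $w\mapsto x+yw$,
$y\ne0$, extends to an automorphism.
\item[(A3)] $r=o(n)$, and $(\log n)^k=o(r)$ for every fixed $k$.
\end{itemize}
For (A2), remove a line that misses the $k$ points, and identify the remaining
affine plane with $\F_{q^2}$. Note that an automorphism $\phi$ acts linearly on
$\set{M}$, by $\vh_P\mapsto\vh_{\phi(P)}$.

It is convenient to let the noise arrive as a Poisson process.

\begin{Definition}
\label{def:poisson}
Fix $p_1=1/2$, $p_2,\dots,p_J\in(0,1/2]$, and $a_1,\dots,a_J>0$, all
independent of $s$. A \emph{source} at the point $P$ is a triple
$\gamma=(P,j,b)$ with type $j\in\{1,\dots,J\}$ and bit $b\in\{0,1\}$. Sources of
type $1$ are \emph{erasures}. A \emph{configuration} $\xi$ is a finite multiset
of sources. We let $\tau=\tau(\xi)$ be the multiset of its pairs $(P,j)$ and
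$z=z(\xi)\defeq\sum_{(P,j,b)\in\xi}b\,\vh_P$ its syndrome.

A random configuration is \emph{proper} if, given $\tau$, its bits are
independent and a bit of type $j$ is one with probability $p_j$. We write
$\mu_\tau$ for the resulting law of $z$. For a set $T$ of points and a point $P$
we define
\begin{align*}
 \Lambda(T)\defeq\frac{\mu_\tau(z+\vh(T))}{\mu_\tau(z)},\qquad
 f_P(\xi)\defeq f_P(\tau,z)\defeq
 \frac{\mu_\tau(z)-\mu_\tau(z+\vh_P)}{\mu_\tau(z)+\mu_\tau(z+\vh_P)},
\end{align*}
with $0/0\defeq0$, and we abbreviate $\Lambda(\{P\})$ to $\Lambda(P)$. Finally,
\begin{align*}
 \nu(P,j,b)\defeq\frac rn\,a_j\,p_j^b(1-p_j)^{1-b}.
\end{align*}
Unless stated otherwise, $\xi$ is Poisson with intensity $t\nu$ for a fixed
$t>0$. Such a configuration is proper. \eend
\end{Definition}

We have $f_P=(1-\Lambda(P))/(1+\Lambda(P))$. Also $\E\Lambda(T)\le1$, so all
these ratios are bounded in probability.

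To interpret $f_P$, let $b$ be an independent uniform bit. The conditional mean
of $(-1)^b$ given $(\tau,z+b\vh_P)$ is $(-1)^bf_P(\xi)$. Adding independent
noise degrades this observation. Hence the orthogonality property of conditional
means gives, for independent proper configurations $\xi$ and $\xi'$,
\begin{align}
 \E f_P=\E f_P^2,\qquad
 \E\big(f_P(\xi)-f_P(\xi+\xi')\big)^2
 =\E f_P(\xi)^2-\E f_P(\xi+\xi')^2.\label{eq:degrade}
\end{align}
Thus $m_s(t)\defeq\E f_P^2\in[0,1]$ is non-increasing in $t$. By (A1) it does
not depend on $P$. By Helly's theorem, every subsequence of values of $s$ has a
further subsequence along which $m_s$ converges pointwise to a non-increasing
function $m$. \emph{Up to and including Lemma~\ref{lem:zeroone} we work along
such a subsequence.} Our aim is to show that $m(t)\in\{0,1\}$ for almost all
$t$.

We begin with a form of the pinning argument, cf.~\cite{Mon}.

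\begin{Lemma}
\label{lem:pin}
Let $m$ be continuous at $t$. Let $F$ be a list of $N=o(r)$ independent uniform
points of a set $\set{A}$ with $|\set{A}|\ge n/2$, chosen independently of
$\xi$. Let $W$ be the span of their columns, and put
$\Lambda^F(P)\defeq\mu_\tau(z+\vh_P+W)/\mu_\tau(z+W)$. Then
$\Lambda^F(P)-\Lambda(P)\to0$ in probability, uniformly in $P$.
\end{Lemma}

\begin{Proof}
Let $\xi_F$ consist of erasures with uniform bits at the points of $F$. Then
$\Lambda^F(P)$ is the ratio $\Lambda(P)$ of $\xi+\xi_F$. For fixed $\delta>0$, a
Poisson configuration of intensity $\delta\nu$ has w.h.p.\ at least $N$ erasures
in $\set{A}$. Given this event, it is distributed as $\xi_F$ plus an independent
proper configuration. By~\eqref{eq:degrade},
\begin{align*}
 \E\big(f_P(\xi)-f_P(\xi+\xi_F)\big)^2\le m_s(t)-m_s(t+\delta)+o(1).
\end{align*}
Let $s\to\infty$ and then $\delta\to0$, and recall that both ratios are bounded
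in probability.
\end{Proof}

Let $\F$ be a field with $2^d$ elements. The Gowers norm of
$\varphi:\F\to[-1,1]$ is defined by
\begin{align*}
 \|\varphi\|_{U^k}^{2^k}\defeq\E_{x,y_1,\dots,y_k\in\F}
 \prod_{S\subseteq\{1,\dots,k\}}\varphi\Big(x+\sum_{i\in S}y_i\Big).
\end{align*}
Let $\Pi_k$ be the set of functions $e^{2\pi\mathrm{i}\Theta}$, where
$\Theta:\F\to\mathbb{R}/\mathbb{Z}$ has $\Theta(0)=0$ and all its $k$-fold
additive differences vanish. We use two results of Tao and Ziegler~\cite{TZ}.
Their description of these non-classical polynomials gives
$|\Pi_k|\le2^{O_k(d^{k-1})}$. Their inverse theorem says that for all $k$ and
$\varepsilon_1>0$ there is an $\varepsilon_2>0$, independent of $d$, such that
$\|\varphi\|_{U^k}\ge\varepsilon_1$ implies
$|\E_x\varphi(x)\vartheta(x)|\ge\varepsilon_2$ for some $\vartheta\in\Pi_k$.
Bhattacharyya and Gopi~\cite{BG} used this theorem in a related way to bound
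the size of affine-invariant locally correctable codes.

\begin{Lemma}
\label{lem:sample}
Fix $k\ge1$ and $\varepsilon>0$, and let $d$ be large. Let $v_1,\dots,v_k\in\F$
be distinct and non-zero. For $\chi:\F\to\{\pm1\}$ put
$\set{D}\chi(x)\defeq\E_y\prod_{i=1}^k\chi(x+yv_i)$. Let $F$ be a list of $d^k$
independent uniform elements of $\F$. Then there are functions $R_F$ with values
in $[-1,1]$ such that, for every $\chi$,
\begin{align*}
 \E_{F,x}\big(\set{D}\chi(x)-R_F(\chi|_F,x)\big)^2\le\varepsilon.
\end{align*}
\end{Lemma}

\begin{Proof}
Put $v_0\defeq0$. Functions $\varphi_0,\dots,\varphi_k$ with values in $[-1,1]$
satisfy the generalized von Neumann inequality (cf.~\cite{Gow})
\begin{align}
 \Big|\E_{x,y}\prod_{i=0}^k\varphi_i(x+yv_i)\Big|\le\|\varphi_j\|_{U^k}
 \qquad(0\le j\le k).\label{eq:gvn}
\end{align}
Indeed, substitute $y=\sum_{l\ne j}y_l$ and $x=w-\sum_{l\ne j}v_ly_l$. For
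$i\ne j$ the $i$-th factor does not depend on $y_i$, while every $y_l$ has a
non-zero coefficient in the $j$-th factor. Now apply the Cauchy--Schwarz
inequality once for each $y_l$.

Take $\varepsilon_1\defeq\varepsilon/(8k)$ and the corresponding
$\varepsilon_2$. Call $F$ \emph{accurate} for $\chi$ if, for all
$\vartheta\in\Pi_k$, the averages of $\chi\vartheta$ over $F$ and over $\F$
differ by less than $\varepsilon_2$. By Hoeffding's inequality and the union
bound, this fails with probability at most
$2^{O(d^{k-1})}e^{-\Omega(d^k)}=o(1)$, uniformly in $\chi$.

Suppose that $F$ is accurate for $\chi$ and for $\chi'$, and that
$\chi|_F=\chi'|_F$. The inverse theorem gives
$\|(\chi-\chi')/2\|_{U^k}<\varepsilon_1$. Replace $\chi$ by $\chi'$ one factor
at a time, and use~\eqref{eq:gvn} with $\varphi_0$ the sign of
$\set{D}\chi-\set{D}\chi'$. This yields
$\E_x|\set{D}\chi-\set{D}\chi'|\le2k\varepsilon_1$, and so
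$\E_x(\set{D}\chi-\set{D}\chi')^2\le\varepsilon/2$.

For each $F$ and each pattern of signs on $F$, choose a $\chi'$ with this
pattern for which $F$ is accurate, and let $R_F$ be $\set{D}\chi'$. If there is
no such $\chi'$, let $R_F$ be zero. The mean square error is at most
$\varepsilon/2+o(1)$.
\end{Proof}

\begin{Theorem}
\label{th:factor}
Let $m$ be continuous at $t$. Uniformly over sets $T$ of any fixed size,
\begin{align*}
 \Lambda(T)-\prod_{Q\in T}\Lambda(Q)\to0\quad\text{in probability.}
\end{align*}
\end{Theorem}

\begin{Proof}
\emph{Step 1: pairs.} Apply Lemma~\ref{lem:pin} with $N=1$ and
$\set{A}=\set{I}\setminus\{P\}$. By (A1) its conclusion holds for each
individual $Q\ne P$, that is,
\begin{align*}
 \frac{\Lambda(P)+\Lambda(\{P,Q\})}{1+\Lambda(Q)}-\Lambda(P)\to0
 \quad\text{in probability.}
\end{align*}
Multiplying by $1+\Lambda(Q)$ settles the case $|T|=2$.

\emph{Step 2: a small factor makes $\Lambda(T)$ small.} Let $|T|=k+1\ge2$, let
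$P\in T$, and let $\eta_s\to0$. We claim that
\begin{align}
 \E\Big[\sqrt{\Lambda(T)}\cdot1\{\Lambda(P)\le\eta_s\}\Big]\to0.
 \label{eq:hard}
\end{align}
Choose $\set{A}=\F$ as in (A2) and write $T=\{P,P+v_1,\dots,P+v_k\}$. By
symmetry, the expectation is unchanged if we replace $P$ by $x$ and $T$ by
$\{x,x+yv_1,\dots,x+yv_k\}$, for any $x$ and any $y\ne0$.

On $\ell^2(\set{M})$ let $U_x$ be translation by $\vh_x$. Given $\tau$, put
\begin{align*}
 \psi\defeq\sqrt{\mu_\tau},\qquad
 \zeta_x(z)\defeq\psi(z)\,1\{\mu_\tau(z+\vh_x)\le\eta_s\mu_\tau(z)\},\qquad
 V_x\defeq\E_y\prod_{i=1}^kU_{x+yv_i}.
\end{align*}
Averaging over $x$ and $y$ shows that the expectation in~\eqref{eq:hard} equals
$\E_{\tau,x}\langle\zeta_x,U_xV_x\psi\rangle+o(1)$, where the error comes from
$y=0$.

The characters of $\set{M}$ form a common orthogonal eigenbasis of the $U_x$.
The eigenvalues of a given character form a function $\chi:\F\to\{\pm1\}$, and
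its eigenvalue for $V_x$ is $\set{D}\chi(x)$. Take $F$ and $R_F$ from
Lemma~\ref{lem:sample}, and let $V_{F,x}$ be the operator with the eigenvalues
$R_F(\chi|_F,x)$ instead. As $\|\psi\|=1$, we get
$\E_{F,x}\|(V_x-V_{F,x})\psi\|^2\le\varepsilon$. So replacing $V_x$ by
$V_{F,x}$ changes our expectation by at most $\sqrt\varepsilon$.

The operator $V_{F,x}$ has norm at most one and is a polynomial in the $U_Q$,
$Q\in F$. It therefore acts separately on each coset $K$ of the span $W$ of
their columns. Hence
\begin{align*}
 \langle\zeta_x,U_xV_{F,x}\psi\rangle
 \le\sum_K\|\zeta_x1_K\|\,\sqrt{\mu_\tau(K+\vh_x)}.
\end{align*}
The cosets with $\mu_\tau(K+\vh_x)\le\varepsilon\mu_\tau(K)$ contribute at most
$\sqrt\varepsilon$. By the Cauchy--Schwarz inequality, the others contribute at
most
\begin{align*}
 \Pr\big[\Lambda(x)\le\eta_s,\ \Lambda^F(x)>\varepsilon\ \big|\ \tau,F\big]^{1/2}.
\end{align*}
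By (A3) we have $|F|=o(r)$, so the mean of this quantity tends to zero by
Lemma~\ref{lem:pin}. Since $\varepsilon$ is arbitrary, \eqref{eq:hard} follows.

\emph{Step 3: induction on $|T|\ge3$.} Fix $P\in T$ and $\eta>0$. For every set
$\set{B}$ of pairs $(\tau,z)$,
\begin{align*}
 \Pr[(\tau,z+\vh_P)\in\set{B},\ \Lambda(P)>\eta]
 \le\eta^{-1}\Pr[(\tau,z)\in\set{B}].
\end{align*}
On the event $\Lambda(P)>\eta$ we may therefore apply the induction hypothesis
to the ratios $\Lambda'$ formed at $(\tau,z+\vh_P)$. Up to errors that tend to
zero in probability, this and Step~1 give
\begin{align*}
 \Lambda(T)=\Lambda(P)\Lambda'(T\setminus\{P\})
 \approx\Lambda(P)\prod_{Q\in T\setminus\{P\}}\frac{\Lambda(\{P,Q\})}{\Lambda(P)}
 \approx\prod_{Q\in T}\Lambda(Q).
\end{align*}
This holds for every fixed $\eta$, and hence also for some sequence
$\eta_s\to0$. On the event $\Lambda(P)\le\eta_s$ the product tends to zero in
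probability, and by~\eqref{eq:hard} so does $\Lambda(T)$.
\end{Proof}

For a function $X$ of a configuration put
$D_\gamma X(\xi)\defeq X(\xi+\gamma)-X(\xi)$. For a tuple
$\vgamma=(\gamma_1,\dots,\gamma_k)$ put
$D_{\vgamma}\defeq D_{\gamma_1}\cdots D_{\gamma_k}$. Let $\nu_P$ be the
restriction of $\nu$ to the sources not at $P$. The Poisson laws with
intensities $t\nu$ and $t\nu_P$ have total variation distance $O(r/n)=o(1)$.

\begin{Corollary}
\label{cor:global}
Let $m$ be continuous at $t$ and fix $k\ge1$. Under the intensity $t\nu_P$ we
have $\E(D_{\vgamma}f_P)^2\to0$, uniformly over $k$-tuples $\vgamma$ of sources
not at $P$.
\end{Corollary}

\begin{Proof}
Adding at most $k$ such sources changes $\Lambda(P)$ into
\begin{align*}
 \frac{\sum_Sw_S\Lambda(S\cup\{P\})}{\sum_Sw_S\Lambda(S)}.
\end{align*}
Here $S$ runs over the subsets of the points of these sources, and $w_S$ is the
probability that resampling their bits changes the parity exactly at the points
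of $S$. The denominator is at least $w_\emptyset\ge(\min_jp_j)^k$. By
Th.~\ref{th:factor}, the change in $\Lambda(P)$ tends to zero in probability.
Hence so does the change in the bounded function $f_P$. Finally,
$D_{\vgamma}f_P$ is a signed sum of at most $2^k$ such changes.
\end{Proof}

\section{The Entropy of the Syndrome}
\label{sec:entropy}

We recall some facts about a Poisson configuration $\xi$ on a finite set, with
an arbitrary intensity $\varrho$, see~\cite[Chs.~18 and~20]{LP}. Let $X$ be a
bounded or polynomial function of the multiplicities. It has an orthogonal
expansion $X=\sum_{k\ge0}X_k$, where $X_{\le K}\defeq\sum_{k\le K}X_k$ is the
projection of $X$ onto the polynomials of degree at most $K$. One has
\begin{align}
 D_\gamma X_k=(D_\gamma X)_{k-1},\qquad
 \sum_\gamma\varrho(\gamma)\,\E|D_\gamma X|^2=\sum_kk\,\E|X_k|^2
 \ge\operatorname{Var}X.\label{eq:poincare}
\end{align}
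Suppose that $\xi=\xi_0+\xi_1$, with independent parts of intensities
$\theta\varrho$ and $(1-\theta)\varrho$. Then the $k$-th component of
$\E[X|\xi_0]$ is $\E[X_k|\xi_0]$, and
\begin{align}
 \E\big|\E[X_k|\xi_0]\big|^2=\theta^k\,\E|X_k|^2.\label{eq:thin}
\end{align}

The next lemma is a Poisson version of the hypercontractive inequality for
global functions of Keevash, Lifshitz, Long, and Minzer~\cite{KLLM}.

\begin{Lemma}
\label{lem:fourth}
Let $X$ be a real polynomial of degree at most $K$ with $\E X^2\le4$. Suppose
that $\E(D_{\vgamma}X)^2\le\varepsilon$ for all non-empty tuples $\vgamma$. Then
\begin{align*}
 \E X^4=O_K\big((\E X^2)^2+\varepsilon\big)
 \qquad\text{and}\qquad
 \sum_\gamma\varrho(\gamma)\,\E(D_\gamma X)^4=O_K(\varepsilon).
\end{align*}
\end{Lemma}

\begin{Proof}
For a polynomial $X$ with values in a Euclidean space put
\begin{align*}
 S(X)\defeq\sum_{\vgamma}\varrho(\vgamma)\big(\E|D_{\vgamma}X|^2\big)^2.
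\end{align*}
The sum is over all tuples, including the empty one, and
$\varrho(\vgamma)\defeq\prod_i\varrho(\gamma_i)$. We show by induction on the
degree $K$ that $\E|X|^4=O_K(S(X))$. The case $K=0$ is clear. Let
$Y\defeq(\sqrt{\varrho(\gamma)}D_\gamma X)_\gamma$. Since
$D_\gamma|X|^2=2\langle X,D_\gamma X\rangle+|D_\gamma X|^2$, applying
\eqref{eq:poincare} to $|X|^2$ gives
\begin{align*}
 \E|X|^4\le(\E|X|^2)^2+8\,\E|X|^2|Y|^2
 +2\sum_\gamma\varrho(\gamma)\E|D_\gamma X|^4.
\end{align*}
We have $8|X|^2|Y|^2\le\frac12|X|^4+32|Y|^4$. Both $Y$ and $D_\gamma X$ have
degree at most $K-1$. Moreover, $S(Y)\le K^2S(X)$ by~\eqref{eq:poincare}, and
\begin{align*}
 \sum_\gamma\varrho(\gamma)S(D_\gamma X)=S(X)-(\E|X|^2)^2.
\end{align*}
This completes the induction.

By~\eqref{eq:poincare}, the sum of $\varrho(\vgamma)\E(D_{\vgamma}X)^2$ over
the $j$-tuples is at most $K^j\E X^2$, and it vanishes for $j>K$. Under the
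hypothesis of the lemma, therefore, $S(X)-(\E X^2)^2=O_K(\varepsilon)$. Both
claims follow.
\end{Proof}

We now show that a bit is either almost known or almost unknown. The idea is
that partial knowledge would allow a random walk on $\set{M}$ whose endpoint
reveals more than $r$ bits about its steps. The proof uses the
forward--backward martingale decomposition of Lyons and Zheng~\cite{LZ} and the
formula for entropy increments familiar from random walks on groups~\cite{KV}.

\begin{Lemma}
\label{lem:soft}
If $m$ is continuous at $t$, then $\E[f_P^2(1-f_P)]\to0$. Consequently, the
distance from $f_P$ to $\{0,1\}$ tends to zero in probability.
\end{Lemma}

\begin{Proof}
Suppose not. Along a further subsequence there is then a $c\in(0,1)$ with
$\E[\frac12(1-f_P)1\{|f_P|>2c\}]\ge4c$. Choose $\delta>0$ such that $m$ is
continuous at $t+\delta$ and $m(t)-m(t+\delta)<c^3$. Let $\xi'$ be independent
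with intensity $\delta\nu_P$, and define
\begin{align*}
 g_P(\tau,z)\defeq\E_{\xi'}f_P\big(\tau+\tau(\xi'),\,z+z(\xi')\big).
\end{align*}
Then $g_P(\tau,z+\vh_P)=-g_P(\tau,z)$. By~\eqref{eq:degrade} and Jensen's
inequality, $\E(f_P-g_P)^2\le c^3$ for large $s$. Thus
$\Pr[|f_P-g_P|>c]\le c$, and
\begin{align}
 \E\big[\tfrac12(1-f_P)\,1\{|g_P|>c\}\big]\ge3c.\label{eq:flip}
\end{align}

\emph{The walk.} Keep $\tau$ fixed, and omit it from the notation where
possible. Start from $z_0\defeq z$, and let $Q_1,Q_2,\dots$ be independent
uniform points. Put $z_i\defeq z_{i-1}+\vh_{Q_i}$ with probability
$\frac12(1-f_{Q_i}(z_{i-1}))$, and $z_i\defeq z_{i-1}$ otherwise. For each value
of $Q_i$, this step is reversible with respect to $\mu_\tau$. So, given $\tau$,
each $z_i$ has law $\mu_\tau$ and is independent of $(Q_1,Q_2,\dots)$, and the
sequence $(z_0,Q_1,z_1,\dots,Q_\ell,z_\ell)$ has the same law as its reversal.
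We claim that there is a constant $c_1>0$ such that, uniformly in
$1\le\ell\le r$,
\begin{align}
 \Pr\big[|g_P(z_\ell)-g_P(z_0)|>c\big]\le4e^{-c_1r/\ell}+o(1).\label{eq:tail}
\end{align}

\emph{Proof of~\eqref{eq:tail}.} At the price of an error $O(r/n)$, we may
assume that $\xi$ has intensity $t\nu_P$ and that the $Q_i$ are uniform on
$\set{I}\setminus\{P\}$. Let $Q$ be a further such point, write $g=g_P$, and put
\begin{align*}
 A_Q(z)\defeq g(\tau+(Q,1),z)-g(\tau,z).
\end{align*}
The first term is invariant under $z\mapsto z+\vh_Q$, because $Q$ is erased.
Hence $A_Q=D_{(Q,1,b)}g$ for both values of $b$, and
\begin{align}
 g(z_i)-g(z_{i-1})=A_{Q_i}(z_{i-1})-A_{Q_i}(z_i).\label{eq:increment}
\end{align}

We need two estimates for $A_Q$. First, fix $\xi$ and consider the function
$X(\xi')\defeq f_P(\xi+\xi')$. It is bounded by one, and
$D_\gamma X_1=\E D_\gamma X=D_\gamma g(\xi)$. Applying~\eqref{eq:poincare} to
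$X_1$ gives $\sum_\gamma\delta\nu_P(\gamma)(D_\gamma g(\xi))^2\le1$. Therefore,
\emph{at every state of the walk},
\begin{align}
 \E_QA_Q(z)^2\le B/r,\qquad B\defeq2/(\delta a_1).\label{eq:variance}
\end{align}
Second, the $k$-th component of $g$ has squared norm at most $\theta^k$
by~\eqref{eq:thin}, where $\theta\defeq t/(t+\delta)$. So for $\eta>0$ and any
$K$,
\begin{align*}
 \sum_\gamma t\nu_P(\gamma)\Pr[|D_\gamma g|>\eta]
 \le\frac{16}{\eta^4}\sum_\gamma t\nu_P(\gamma)\E(D_\gamma g_{\le K})^4
 +\frac4{\eta^2}\sum_{k>K}k\theta^k.
\end{align*}
Projections and conditional means are contractions in $L^2$. Hence
Cor.~\ref{cor:global}, applied at $t+\delta$, shows that $g_{\le K}$ satisfies
the hypothesis of Lemma~\ref{lem:fourth} with $\varepsilon=o(1)$. Letting
$s\to\infty$ and then $K\to\infty$, we obtain
\begin{align}
 r\Pr[|A_Q(z)|>\eta]\to0\qquad\text{for every fixed }\eta>0.\label{eq:jumps}
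\end{align}

Put $\bar A_Q\defeq A_Q1\{|A_Q|\le\eta\}$ and
$\bar a(z)\defeq\E_Q\bar A_Q(z)$. Then $|\bar a|\le\sqrt{B/r}$.
By~\eqref{eq:jumps}, w.h.p.\ the truncation affects none of the $2\ell$ terms
in~\eqref{eq:increment}. In that case
\begin{align*}
 g(z_\ell)-g(z_0)
 ={}&\sum_{i=1}^\ell\big(\bar A_{Q_i}(z_{i-1})-\bar a(z_{i-1})\big)
 -\sum_{i=1}^\ell\big(\bar A_{Q_i}(z_i)-\bar a(z_i)\big)\\
 &+\bar a(z_0)-\bar a(z_\ell).
\end{align*}
The first sum is a martingale with increments bounded by $2\eta$.
By~\eqref{eq:variance}, its conditional variances add up to at most $B\ell/r$.
The second sum has the same law, by reversal. Freedman's inequality~\cite{Fre}
states that a martingale with increments bounded by $R$ and total conditional
variance at most $V$ deviates by $x$ with probability at most
$2\exp(-x^2/(2V+2Rx))$. With $x=c/3$, the probability in~\eqref{eq:tail} is
thus at most
\begin{align*}
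 4\exp\Big(-\frac{c^2r}{36B\ell}\Big)+4\exp\Big(-\frac{c}{24\eta}\Big)+o(1).
\end{align*}
Since $\eta$ is arbitrary, \eqref{eq:tail} holds with $c_1\defeq c^2/(36B)$.

\emph{The contradiction.} Choose $\varepsilon_0\in(0,1)$ with
$4e^{-c_1/\varepsilon_0}\le c$. Fix $\varepsilon\in(0,\varepsilon_0)$ and let
$\varepsilon r\le\ell\le\varepsilon_0r$. From $(\tau,z_0,z_\ell)$ one can compute
the list
\begin{align*}
 \set{L}\defeq\{P:\ |g_P(z_\ell)-g_P(z_0)|>c\}.
\end{align*}
By~\eqref{eq:tail}, for large $s$ an independent uniform point lies in
$\set{L}$ with probability at most $5e^{-c_1r/\ell}$.

On the other hand, $Q_1\in\set{L}$ with probability at least $c$. Indeed,
by~\eqref{eq:flip}, with probability at least $3c$ the first step reverses the
sign of $g_{Q_1}$ and thereby changes it by more than $2c$. The sequence
$(\tau,z_1,\dots,z_\ell)$ is independent of $Q_1$. So by~\eqref{eq:tail} the
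remaining steps change $g_{Q_1}$ by more than $c$ with probability at most
$c+o(1)$.

The data processing inequality for relative entropy now gives
\begin{align*}
 I(Q_1;\tau,z_0,z_\ell)\ge c\log_2\big(e^{c_1r/\ell}/5\big)-1
 \ge cc_1r/\ell-4.
\end{align*}
Put $G_\ell\defeq H(z_\ell|\tau,z_0)\in[0,r]$. The point $Q_1$ is independent of
$(\tau,z_0)$, and given $\tau$ the walk is a stationary Markov chain. Hence
\begin{align*}
 I(Q_1;\tau,z_0,z_\ell)\le I(z_1;z_\ell|\tau,z_0)=G_\ell-G_{\ell-1}.
\end{align*}
Summing over $\ell$ yields $r\ge cc_1r\ln(\varepsilon_0/\varepsilon)-4r-o(r)$,
which is false if $\varepsilon$ is small enough.
\end{Proof}

The next step plays the role of Bourgain's sharp threshold theorem~\cite{Fri}.
We give a direct proof, because $f_P$ is only approximately Boolean.

\begin{Lemma}
\label{lem:zeroone}
If $m$ is differentiable at $t$, then $m(t)\in\{0,1\}$.
\end{Lemma}

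\begin{Proof}
Use the intensity $t\nu_P$ and write $f=f_P$. By~\eqref{eq:degrade},
$\operatorname{Var}f\to m(t)(1-m(t))$. Pass to a subsequence along which the
squared norm of the $k$-th component of $f$ has a limit $w_k$ for every $k\ge1$.
Put $w_\infty\defeq m(t)(1-m(t))-\sum_kw_k\ge0$.

For $\delta\in(0,1)$ let $\xi_0,\xi_1,\xi_2$ be independent, with intensities
$(1-\delta)t\nu_P$, $\delta t\nu_P$, and $\delta t\nu_P$. Put
$X\defeq f(\xi_0+\xi_1)-f(\xi_0+\xi_2)$. By~\eqref{eq:thin},
\begin{align*}
 \lim\E X^2=2w_\infty+2\sum_{k\ge1}w_k\big(1-(1-\delta)^k\big).
\end{align*}
By~\eqref{eq:degrade}, this is at most $4(m(t-\delta t)-m(t))=O(\delta)$. Hence
$w_\infty=0$ and $\sum_kkw_k<\infty$.

Write $X=X'+X''$, where $X'$ is formed from $f_{\le K}$ in place of $f$. Then
$X'$ is a polynomial of degree at most $K$ in the Poisson configuration
$(\xi_0,\xi_1,\xi_2)$, and $\E X'^2\le2\min\{K\delta,1\}$. Its iterated
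differences tend to zero in $L^2$ by Cor.~\ref{cor:global}. So
Lemma~\ref{lem:fourth} gives $\E X'^4\le O_K(\delta^2)+o(1)$. By
Lemma~\ref{lem:soft}, the distance from the bounded variable $X$ to
$\{0,\pm1\}$ tends to zero in probability. Therefore
\begin{align*}
 \E X^2=\Pr[|X|>2/3]+o(1)\le81\,\E X'^4+9\,\E X''^2+o(1).
\end{align*}
Let $s\to\infty$, divide by $2\delta$, and let $\delta\to0$. We get
$\sum_{k\ge1}kw_k\le9\sum_{k>K}kw_k$. Letting $K\to\infty$ shows that all $w_k$
vanish. Thus $m(t)(1-m(t))=0$.
\end{Proof}

\begin{Corollary}
\label{cor:area}
In the model of Def.~\ref{def:poisson} with $t=1$,
\begin{align*}
 H(z|\tau)\ge r\min\Big\{\sum_ja_jh_2(p_j),\,1\Big\}-o(r).
\end{align*}
\end{Corollary}

\begin{Proof}
It is enough to argue along a subsequence with $m_s\to m$. Let
$\Phi(t)\defeq H(z|\tau)$ at intensity $t\nu$. Differentiating the Poisson
probabilities gives the area formula
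\begin{align*}
 \Phi'(t)=r\sum_ja_jI_j(t),\qquad I_j(t)\defeq I(b;z+b\vh_P|\tau),
\end{align*}
where $b$ is an independent bit that equals one with probability $p_j$.

Suppose that $m(t)=0$ for some $t\le1$. Then
$I_1(t)=1-\E h_2(\frac12(1-f_P))\to0$. Choose $r$ columns that form a basis of
$\set{M}$, and add independent uniform multiples of them to $z$, one after the
other. The result is uniform on $\set{M}$. By data processing, each addition
raises the conditional entropy by at most $I_1(t)$. So
$\Phi(1)\ge\Phi(t)\ge r-o(r)$.

Otherwise Lemma~\ref{lem:zeroone} shows that $m(t)=1$ for almost all
$t\in(0,1)$, since a monotone function is differentiable almost everywhere. For
such $t$, the sign of $f_P(\tau,z+b\vh_P)$ determines $b$ w.h.p., so
$I_j(t)\to h_2(p_j)$. Integrating the area formula finishes the proof.
\end{Proof}

\begin{Definition}
We describe a binary-input memoryless symmetric channel by the law of a random
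crossover probability $p\in[0,1/2]$. The receiver knows the independent samples
$\vp=(p_P)$, and the error bit $e_P$ equals one with probability $p_P$. The
capacity is $C=1-\E h_2(p)$. A sequence of such channels is \emph{tight} if
$n(1-C)=O(r)$ and
\begin{align*}
 \lim_{\eta\to0}\ \limsup_{s\to\infty}\ \frac nr\,\E\big[h_2(p)\,1\{p<\eta\}\big]=0.
\end{align*}
\eend
\end{Definition}

\begin{Theorem}
\label{th:entropy}
Consider the codes $\codePGq$, or any sequence of binary linear codes that
satisfies \textup{(A1)--(A3)}. For every tight sequence of channels,
\begin{align*}
 H(\mH\ve\,|\,\vp)=\min\{n(1-C),\,r\}+o(r).
\end{align*}
Equivalently, the conditional entropy of a uniformly chosen codeword given the
channel output is $\max\{n(1-C)-r,\,0\}+o(r)$.
\end{Theorem}

\begin{Proof}
The latter entropy equals $H(\ve|\mH\ve,\vp)=n(1-C)-H(\mH\ve|\vp)$. This proves
the equivalence. The upper bound on $H(\mH\ve|\vp)$ is clear.

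For the lower bound, fix $\varepsilon>0$. By tightness, there is a grid
$1/2=p_1>\dots>p_J>0$ such that rounding $p$ down to $\{p_1,\dots,p_J,0\}$
lowers $n\E h_2(p)$ by at most $\varepsilon r$ for large $s$. Rounding down
cannot increase $H(\mH\ve|\vp)$, because the original error is the rounded error
plus independent noise. Pass to a subsequence along which $n/r$ times the
probability of rounding to $p_j$ has a limit $a_j'$ for each $j$. These limits
are finite. Put $a_j\defeq a_j'+\varepsilon/J$.

Since $r=o(n)$, the rounded channel and the Poisson model with $t=1$ can be
coupled so that their multisets $\tau$ differ, on average, in at most
$(\varepsilon+o(1))r$ elements. Each element changes the entropy of $\mu_\tau$
by at most one bit. By Cor.~\ref{cor:area},
\begin{align*}
 H(\mH\ve|\vp)\ge\min\{n(1-C),r\}-2\varepsilon r-o(r),
\end{align*}
and $\varepsilon$ is arbitrary.
\end{Proof}

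\begin{Example}
The BEC has $p\in\{0,1/2\}$, so it is tight whenever its erasure probability is
$O(r/n)$.

For the AWGNC with $E_s/N_0=\rho$, the log-likelihood ratio has a density
proportional to $e^{x/2}e^{-x^2/(16\rho)}$, and $p=1/(1+e^{|x|})$. If
$n(1-C)=O(r)$, then $\rho\to\infty$. Since $e^{x/2}h_2(1/(1+e^{|x|}))$ is
integrable, these channels are tight. On both channels, then, the equivocation
is $o(r)$ exactly when $n(1-C)\le(1+o(1))r$.

The BSC with $n(1-C)$ of order $r$ is not tight, because its crossover
probability tends to zero. \eend
\end{Example}

Every binary affine-invariant code of length $2^d$ satisfies (A1) and (A2). So
Th.~\ref{th:entropy} also applies to Reed--Muller codes and to extended
primitive narrow-sense BCH codes whose redundancy satisfies (A3).

\section{Optimal and Near-Optimal Codewords}
\label{sec:complete}

We return to $\codePGq$. A complete decoder has to satisfy all parity checks,
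whereas Th.~\ref{th:entropy} leaves $o(r)$ bits unaccounted for. We close this
gap with a bound on the supports of subcodes, obtained by the footprint
method~\cite{GH}. A related use of support weights appears in~\cite{PSZ}.

\begin{Lemma}
\label{lem:span}
Order the points of $\PGq$ uniformly at random, and let $N$ be the least number
such that the first $N$ columns span $\set{M}$. Then $N\ge r$ and
$\E N=r+o(r)$.
\end{Lemma}

\begin{Proof}
Let $\alpha\defeq\log_32$. We first show that a $k$-dimensional subspace
$\set{U}$ of the row space of $\mH$, $k\ge1$, has support of size at least
$qk^\alpha/8$. For $k\le3$ this follows from the minimum weight. For $k\ge4$ let
$a\ge0$ be the largest integer with $2\cdot3^a+2\le k$. Then $a<s$ and
$k<8\cdot3^a$, so $2^a\ge k^\alpha/4$.

Restrict $\set{U}$ to an affine plane $\F_q^2$. This lowers its dimension by at
most one, again by the minimum weight. The affine line $L(X,Y)=0$ has the
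indicator function $1+L^{q-1}=1+\prod_{l<s}L^{2^l}$. This polynomial involves
only monomials $X^iY^j$ in which $i,j<q$ have disjoint binary digits. At most
$2\cdot3^a$ such pairs have $\max\{i,j\}\ge q-2^a$. But the $\F_q$-span of the
restricted words has at least $k-1>2\cdot3^a$ distinct lexicographic leading
monomials. So it contains a polynomial with leading monomial $X^iY^j$, where
$i,j<q-2^a$ and $\min\{i,j\}<q/2$. This polynomial is non-zero at no fewer than
$(q-i)(q-j)\ge2^aq/2$ points, all of which lie in the support of $\set{U}$. The
bound follows.

Now suppose that the columns seen so far span a subspace of codimension
$k\ge1$. The words of the row space that vanish on these points form a space of
dimension $k$, and every point of its support raises the rank. So the expected
wait for the next increase is at most $8n/(qk^\alpha)$.

Let $k_0$ be the codimension after $r$ points. On the BEC, $H(\mH\ve|\vp)$ is
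the expected rank of the erased columns. Th.~\ref{th:entropy} with erasure
probability $r/n$ therefore gives $\E k_0=o(r)$. Summing the waiting times over
$k\le k_0$ and using $q\le r^\alpha$, we get
$\E N-r=O(q\,\E k_0^{1-\alpha})=o(r)$.
\end{Proof}

\begin{Theorem}
\label{th:main}
If $\vlambda$ has independent $\mathcal{N}(0,\sigma^2)$ components, then
\begin{align*}
 \frac1\kappa\,\min_{\vx\in\codePGq}\Delta(\vx)\ \longrightarrow\
 \frac{3(\ln2)^2}{\pi^2}\qquad\text{in probability.}
\end{align*}
\end{Theorem}

\begin{Proof}
Lemma~\ref{lem:lower} is the lower bound. For $z\in\set{M}$ put
\begin{align*}
 \|z\|_{\vu}\defeq\min\Big\{\sum_{P\in T}u_P:\ \vh(T)=z\Big\}.
\end{align*}
The left-hand side in the theorem equals $\|\mH\vy\|_{\vu}/r$. The syndrome
$\mH\vy$ is uniform on $\set{M}$ and independent of $\vu$. Fix $\varepsilon>0$
and let $\set{S}\defeq\{z:\|z\|_{\vu}\le(c^*+\varepsilon)r\}$.

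Consider the auxiliary channel with $p_P\defeq p(u_P)$. It is tight, because the
density of $u_P$ is at most $r/n$ and $h_2(p(u))$ is integrable.
By~\eqref{eq:lln} and~\eqref{eq:integrals} it has $n(1-C)=r+o(r)$. Moreover,
$\frac1r\sum_Pu_Pe_P$ has mean $c^*+o(1)$ and variance $O(1/r)$. Hence
$\mH\ve\in\set{S}$ w.h.p., and Th.~\ref{th:entropy} gives
\begin{align*}
 r-o(r)=H(\mH\ve|\vu)\le1+\E\log_2|\set{S}|+o(r).
\end{align*}
As $\log_2|\set{S}|\le r$, it follows that w.h.p.\
$2^{-r}|\set{S}|>e^{-\varepsilon^2r/2}$.

Sorting by $u_P$ puts the points in a uniformly random order, and w.h.p.\
$(2+o(1))r$ of them have $u_P\le2$. By Lemma~\ref{lem:span}, w.h.p.\ their
columns contain a basis of $\set{M}$.

Fix a $\vu$ with both properties. The coordinates of a uniform $z$ in this basis
are $r$ independent bits, and flipping one of them changes $\|z\|_{\vu}$ by at
most $2$. By the bounded differences inequality~\cite{McD}, a deviation of
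$\|z\|_{\vu}$ from its mean by at least $\varepsilon r$ in a given direction has
probability at most $e^{-\varepsilon^2r/2}$. The size of $\set{S}$ thus forces
the mean to be at most $(c^*+2\varepsilon)r$. So w.h.p.\
$\|z\|_{\vu}\le(c^*+3\varepsilon)r$.
\end{Proof}

The following decoder is information set decoding~\cite{Pra} with positions
ordered by reliability, also known as ordered statistics decoding of order
zero~\cite{FL}. Scan the points in order of increasing $|\lambda_P|$, and keep a
point if its column is independent of those kept before. This gives a set
$\set{B}$ of $r$ points. Output the unique codeword $\hat\vx$ that agrees with
$\vy$ outside $\set{B}$. Gaussian elimination does all this in $O(n^3)$
operations.

\begin{Theorem}
\label{th:elim}
For $\codePGq$ and $\vlambda$ as in Th.~\ref{th:main}, we have
$\Delta(\hat\vx)/\kappa\to1/4$ in probability. Consequently,
\begin{align*}
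 \frac{\Delta(\hat\vx)}{\min_{\vx\in\codePGq}\Delta(\vx)}\ \longrightarrow\
 \frac{\pi^2}{12(\ln2)^2}=1.71\ldots\qquad\text{in probability.}
\end{align*}
\end{Theorem}

\begin{Proof}
By~\eqref{eq:lln}, w.h.p.\ the $i$-th smallest $u_P$ is $i/r+o(1)$, uniformly
for $i\le2r$. By Lemma~\ref{lem:span}, w.h.p.\ $\set{B}$ consists of $r$ of the
first $r+o(r)$ points. Hence $\sum_{P\in\set{B}}u_P=r/2+o(r)$. Given $\vu$, the
syndrome $\mH\vy$ is uniform, so the decoder flips the positions of $\set{B}$
independently with probability $1/2$. The first claim follows from Chebyshev's
inequality, and the second from Th.~\ref{th:main}.
\end{Proof}

\section{Conclusions}
\label{sec:conclusions}

For centered Gaussian log-likelihood ratios, the codes $\codePGq$ attain, to
first order, the smallest excess cost that their length and size permit. A
codeword within a constant factor of this cost can be found in polynomial time.
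The LP relaxation, for all its strength near a transmitted codeword, misses the
optimal excess cost by a polynomial factor.

We do not know whether a polynomial-time decoder can beat the ratio in
Th.~\ref{th:elim}, let alone find the optimal codeword. Our method also stops
short of the BSC. There the relevant ratios $\Lambda(T)$ are polynomially small,
and the additive error in Th.~\ref{th:factor} is too coarse. We nevertheless
expect the following.

\begin{Conjecture}
For the codes $\codePGq$, the conclusion of Th.~\ref{th:entropy} holds for every
sequence of binary-input memoryless symmetric channels with $n(1-C)=O(r)$.
\end{Conjecture}

\end{document}
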